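# Subsampling Commutes with Composition to First Order in Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private learning algorithms typically draw a fresh minibatch in every round, so their privacy is analyzed by amplifying each round and then composing. A recent study of differentially private federated learning calibrates its noise in the opposite order: it composes all rounds and applies amplification once, as if one minibatch served the whole run. We ask whether this exchange is valid, and answer for arbitrary mechanisms and any number of adaptive rounds. Suppose that the unsampled rounds compose to $(\epsilon',\delta')$, and let $\epsilon=\log(1+r(e^{\epsilon'}-1))$ for a sampling rate $r$. Sampling once gives $(\epsilon,r\delta')$-differential privacy. We prove that resampling in every round always gives $(\epsilon,\delta')$, with exactly the same $\epsilon$. For bounded $\epsilon$, it gives $(\epsilon,(1+o(1))r\delta')$ as $\delta'\to0$, uniformly over the rate, the number of rounds and the mechanisms. The $o(1)$ term cannot be removed. As an application, we prove the privacy guarantee of that federated algorithm over an explicit range of parameters.

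## I. Introduction

Differential privacy (DP) for iterative learning rests on two operations. Composition adds up the privacy cost of many rounds. Subsampling lowers the cost of a round by running it on a hidden random batch. Each operation is understood exactly on its own [2]–[5].

Xu, Zhang and Huang [1] combine the two in an unusual order. To meet a client's budget $(\epsilon,\delta)$ at sampling rate $r$, they first invert the subsampling lemma, obtaining

$$\epsilon'=\log\Big(1+\frac{e^\epsilon-1}{r}\Big),\qquad \delta'=\frac{\delta}{r}.\tag{1}$$

They then choose the noise so that all unsampled steps together cost $(\epsilon',\delta')$. The result is a closed-form variance, on which their client selection problem is built. This reasoning applies when the batch is drawn once. Their Algorithm 1, however, draws a new batch at every local step.

The difference is substantial. Take $r=0.01$ and 1000 rounds. With one batch, a given record is never used with probability $0.99$, and this is the source of the amplification. With fresh batches, the record is used with probability above $0.9999$. This leads to two questions:

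- **Does the guarantee for one batch survive when the batch is redrawn in every round?**
- **If something is lost, how large is the loss in the worst case over mechanisms and numbers of rounds?**

**Our contributions are the following:**

- **No loss in $\epsilon$:** Fresh batches give $(\epsilon,\,r\delta'/(1-(1-r)\tau))$-DP, where $\tau$ is the total variation parameter of the unsampled composition (Theorem 1). There is no restriction on the mechanisms or parameters.
- **No first-order loss in $\delta$:** For $\delta'\le1/4$, the failure probability is $O((1+\epsilon)r\delta')$. For bounded $\epsilon$, it is at most $(1+o(1))r\delta'$ as $\delta'\to0$ (Theorem 2).
- **Limits of the exchange:** Exact commutation is false for every $\epsilon$, every $r<1$ and every $\delta'\in(0,1)$ (Proposition 1).
- **Application:** The noise in [1] delivers its stated guarantee in an explicit range that includes $\epsilon\le1$, $\delta\le10^{-5}$, $r\ge1/200$ (Corollary 3).

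Section II discusses earlier work and Section III sets up the model. Section IV states the main results, Section V applies them to federated learning, and Section VI concludes. The main proofs are in the appendix.

## II. Related Work

Table I compares the available analyses of subsampled compositions.

**Table I. Analyses of subsampled compositions.**

| Ref. | Mechanisms | Form of the guarantee |
|---|---|---|
| Moments accountant [6] | Gaussian | Closed form, up to constants in $\epsilon$ |
| Rényi amplification [7]–[9] | Finite Rényi divergences | Lossy conversion to $(\epsilon,\delta)$ |
| Central limit theorems [4], [10] | Many weak rounds | Approximate |
| Numerical accountants [5], [11] | Arbitrary | Computed for a given list of rounds |
| **This paper** | Arbitrary | Closed form, optimal $\epsilon$, first-order optimal $\delta$ |

### A. Subsampling and Composition

Balle, Barthe and Gaboardi [2] give tight amplification bounds for one round. Kairouz, Oh and Viswanath [3] and Murtagh and Vadhan [12] reduce composition to randomized response, an idea that we use throughout. Dong, Roth and Su [4] express the two operations as an operator and a product on trade-off functions. Zhu, Dong and Wang [5] develop the equivalent language of dominating pairs. Our theorems compare the two orders in which these operations can be applied. We know of no earlier general comparison.

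### B. Accounting for Minibatch Algorithms

All earlier methods in Table I amplify first and compose afterwards. For a given list of rounds, a numerical accountant can evaluate the quantity that we bound, so it is at least as tight as our formulas. Our results give a law that holds for all lists at once.

Lebeda et al. [13] show that plausible shortcuts in subsampled accounting can fail. Cheng, Kim and Park [14] observe that sampling once and sampling at each step give different privacy loss distributions, and use a separate accountant for each. Dong and Özgür [15] optimize the participation pattern for Gaussian noise.

## III. System Model

### A. Threat Model

An algorithm runs for $T$ rounds. Round $t$ applies a mechanism $\mathcal M_t$ to a batch and to the earlier outputs. The adversary sees all outputs but not the batches. The batches are independent and follow one of two schemes with rate $r\in(0,1]$:

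- Poisson sampling, where neighboring datasets differ by adding or removing a record.
- Uniform sampling of $rn$ out of $n$ records, where neighboring datasets differ by replacing a record.

### B. Preliminaries

The *profile* of a pair of distributions $X=(P,Q)$ is

$$H_X(b)=\int(dP-b\,dQ)_+,\qquad b\ge0 .$$

We write $\tau_X=H_X(1)$ for the total variation distance. A mechanism is $(\epsilon,\delta)$-DP exactly when $H(e^\epsilon)\le\delta$ for its output distributions on all neighboring inputs. The product of two pairs is denoted by $\otimes$.

A pair is *symmetric* if $(Q,P)$ has the same profile as $(P,Q)$. In that case

$$H_X(b)=1-b+bH_X(1/b)\qquad(0<b\le1).\tag{2}$$

A symmetric pair is equivalent to a mixture of randomized responses. One publishes random *odds* $A\in[1,\infty]$, together with a bit that correctly identifies the distribution with probability $A/(1+A)$. Indeed, take $A=\max(L,1/L)$ with $L=dP/dQ$. Thus

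$$H_X(b)=\mathbb E\,\frac{(A-b)_+}{1+A}\qquad(b\ge1).$$

A symmetric pair $X$ *dominates* a mechanism if $H_X$ bounds its profile on $[1,\infty)$, for all neighboring inputs and all earlier outputs. Every mechanism has a tightly dominating pair [5].

For $b\ge1$, put $\tilde b=1+r(b-1)$. We use two published results.

**Lemma 1** ([2, Theorems 8 and 9]). *If $X$ dominates a mechanism, then under either sampling scheme the subsampled mechanism has profile at most $rH_X(b)$ at $\tilde b$, for every $b\ge1$.*

**Lemma 2** ([5, Theorem 10]). *If $X_t$ dominates round $t$ for every $t$, then $X_1\otimes\cdots\otimes X_T$ dominates the adaptive composition.*

Define a symmetric pair $SX$ as follows. Replace the odds $A$ by $\tilde A$ with probability $(1+\tilde A)/(1+A)$, and by $1$ otherwise. For $A=\infty$, this probability is $r$. Then

$$H_{SX}(\tilde b)=rH_X(b),$$

so $SX$ dominates the subsampled mechanism. This is the subsampling operator of [4], written in terms of odds.

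## IV. Exchanging Subsampling and Composition

### A. Notations

Let $\epsilon\ge0$ and $\epsilon'$ be related as in (1). Put $K=e^{\epsilon'}$ and $J=e^\epsilon$, so that $J=\tilde K$. For symmetric pairs $X_1,\dots,X_T$, define

$$X=X_1\otimes\cdots\otimes X_T,\qquad d=H_X(K),\qquad \tau=\tau_X,\qquad D=H_{SX_1\otimes\cdots\otimes SX_T}(J).$$

### B. Assumptions

**Assumption 1** (Bounds for the rounds). The pair $X_t$ dominates the unsampled mechanism $\mathcal M_t$.

**Assumption 2** (Unsampled budget). $d\le\delta'$.

These assumptions say that optimal composition of the unsampled rounds certifies $(\epsilon',\delta')$-DP. By Lemmas 1 and 2, the algorithm with one batch is then $(\epsilon,r\delta')$-DP, and the algorithm with fresh batches is $(\epsilon,D)$-DP. Our task is to compare $D$ with $r\delta'$.

### C. Main Results

**Theorem 1.** *Under Assumptions 1 and 2, the algorithm with fresh batches is $(\epsilon,D)$-DP, where*

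$$D\le\frac{r\delta'}{1-(1-r)\tau}\le\delta',\qquad\text{and}\qquad\tau\le\frac{e^{\epsilon'}-1+2\delta'}{e^{\epsilon'}+1}.$$

The proof is in Appendix A. It converts the rounds from a shared batch to fresh batches one at a time. The error of each conversion is proportional to an increment of $D$, so the errors telescope.

Theorem 1 is nearly exact when $\epsilon'$ and $\delta'$ are small. With a fixed target $\epsilon$ and a small rate $r$, however, $\epsilon'$ is large and $\tau$ can approach $1$. The next theorem covers this case as well.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $\delta'\le1/4$.*

*(a) There is an absolute constant $c_0$ such that $D\le c_0(1+\epsilon)\,r\delta'$.*

*(b) For all $\epsilon_0,\eta>0$ there is $\delta_0>0$ such that $\epsilon\le\epsilon_0$ and $\delta'\le\delta_0$ imply*

$$D\le(1+\eta)\,r\delta'.$$

*The threshold $\delta_0$ does not depend on $r$, $T$ or the mechanisms.*

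The proof is in Appendix B. Lemma 6 there gives an explicit rate when $r$ is small.

### D. Insights and Corollaries

Neither the value of $\epsilon$ nor the leading constant $1$ can be improved.

**Proposition 1.** *Fix $r<1$ and $\epsilon\ge0$. The following hold under either sampling scheme.*

*(a) Let $\delta'\in(0,1)$ and $T\ge2$. Some mechanisms satisfy Assumptions 1 and 2, but with fresh batches their smallest valid failure probability exceeds $r\delta'$. As $T\to\infty$, it tends to $1-(1-\delta')^r$.*

*(b) For $\delta'=0$, the value $\epsilon$ cannot be lowered.*

*(c) If one assumes only that the unsampled algorithm as a whole is $(\epsilon',\delta')$-DP, the failure probability can be arbitrarily close to $\delta'$.*

The proof is in Appendix C. Part (c) shows that the factor $r$ requires per-round bounds that are fixed in advance.

**Corollary 1.** *For every $\epsilon\ge0$, the worst-case failure probability with fresh batches, divided by $r\delta'$, tends to $1$ as $\delta'\to0$, uniformly in $r$.*

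This combines Theorem 2(b) with Proposition 1(a); the case $r=1$ is immediate.

**Corollary 2.** *Theorems 1 and 2 also hold if each batch is reused for a prescribed run of consecutive rounds.*

To see this, treat each run as one round. The product $X$ does not change.

## V. Noise Calibration in Private Federated Learning

Consider one client in Algorithm 1 of [1]. Its total number $T$ of local steps is fixed before training. In each step it draws $B=rn$ of its $n$ records, averages their gradients after clipping them to norm $C$, and adds Gaussian noise. With $\epsilon'$ and $\delta'$ from (1), the variance used in [1] is

$$\sigma^2=\frac{8TC^2\Lambda}{B^2\epsilon'^2},\qquad\Lambda=\log\Big(e+\frac{\epsilon'}{\delta'}\Big).$$

This formula uses the sensitivity $C/B$. Replacing a record can change the average by $2C/B$, and we use the larger value below.

**Corollary 3.** *If $0<\epsilon'\le\min\{6,\Lambda\}$, the client's messages are $(\epsilon,\delta)$-DP for every $T$. The condition holds whenever $0<\epsilon\le1$, $\delta\le10^{-5}$ and $r\ge1/200$.*

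*Proof.* The unsampled steps compose to the pair $(\mathcal N(\mu/2,1),\mathcal N(-\mu/2,1))$ with $\mu^2=\epsilon'^2/(2\Lambda)$ [4]. Put $z=\epsilon'/\mu=\sqrt{2\Lambda}$, and let $\varphi$ be the standard normal density. Since $\varphi(z+t)\le\varphi(z)e^{-zt}$ and $e^{-\Lambda}\le\delta'/\epsilon'$,

$$d=e^{\epsilon'/2-\mu^2/8}\int_0^\infty2\sinh(\mu t/2)\,\varphi(z+t)\,dt\le\frac{\delta'\,e^{\epsilon'/2}}{\sqrt{2\pi}\,z\,(z^2-\mu^2/4)}.$$

Let $s=\max\{1,\epsilon'\}\le\min\{6,\Lambda\}$. Then $z^2\ge2s$ and $\mu^2\le s/2$, so

$$\frac d{\delta'}\le\frac{4e^{s/2}}{15\sqrt\pi\,s^{3/2}}.$$

The right side is log-convex in $s$ and is below $1/4$ at both $s=1$ and $s=6$. Hence $d\le\delta'/4$. Also $\tau\le\mu/\sqrt{2\pi}<3/4$. Theorem 1, applied with the budget $\delta'/4$, gives $D\le r\delta'=\delta$.

In the stated special case, $\epsilon'<6$ and $e^\Lambda\ge e+500\epsilon'\ge e^{\epsilon'}$. ∎

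The corollary covers the MNIST and Fashion-MNIST settings of [1], which use $\epsilon\le1$, $\delta=10^{-5}$ and $B=128$, for every client with at most 25,600 records.

## VI. Conclusions

Redrawing the batch in every round preserves the privacy of a single batch exactly in $\epsilon$ and to first order in $\delta$. An analysis of the unsampled rounds therefore transfers to the minibatch algorithm, whatever the mechanisms are.

Two questions remain open. We do not know whether Theorem 2 holds uniformly over all $\epsilon$. We also do not know whether $D\le r\delta'/(1-(1-r)\delta')$ holds in general. Theorem 1 proves this bound at $\epsilon=0$, and Proposition 1 shows that a correction of second order in $\delta'$ is necessary.

## Appendix

We assume throughout that all odds are bounded. The general case follows by truncating the odds at a level that tends to infinity. Truncation does not increase $d$ or $\tau$, and the truncated pairs converge in total variation, so $D$ converges.

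### A. Proof of Theorem 1

#### 1) Key lemmas

Let $W=(P,Q)$ have likelihood ratio $Y=dP/dQ$, and let $U$ be a symmetric pair. Then $H_{W\otimes U}(y)=\mathbb E_Q[YH_U(y/Y)]$. By (2), this equals

$$H_{W\otimes U}(y)=H_W(y)+\mathbb E_Q\Big[\min(Y,y)\,H_U\big(\max(Y/y,\,y/Y)\big)\Big].\tag{3}$$

The last term is a positive linear functional of the restriction of $H_U$ to $[1,\infty)$. In particular, adding a round or increasing its odds never lowers a profile, whether or not the rounds are subsampled.

**Lemma 3** (Two rounds). *For symmetric pairs $U$ and $R$, on $[1,\infty)$,*

$$H_{SU\otimes SR}\le H_{S(U\otimes R)}+(1-r)\,\tau_R\,H_{SU}.$$

Now define

$$W_t=SX_1\otimes\cdots\otimes SX_t,\qquad R_t=X_{t+1}\otimes\cdots\otimes X_T,$$

$$D_t=H_{W_t}(J),\qquad E_t=H_{W_t\otimes SR_t}(J).$$

Empty products are trivial pairs. Thus $E_t$ corresponds to using fresh batches for $t$ rounds and one shared batch afterwards. We have $0=D_0\le\dots\le D_T=D$, $E_0=rd$ and $E_T=D$.

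**Lemma 4** (Conversion of one round). *For $1\le t\le T$,*

$$E_t-E_{t-1}\le(1-r)\,\tau_{R_t}(D_t-D_{t-1}).$$

#### 2) Complete proof of Theorem 1

Summing Lemma 4 gives

$$D\le rd+(1-r)\sum_{t=1}^T\tau_{R_t}(D_t-D_{t-1}).\tag{4}$$

Since $\tau_{R_t}\le\tau$, we obtain $D\le rd+(1-r)\tau D$. This is the first bound. The second follows from $\tau\le1$. For the bound on $\tau$, average the inequality

$$\frac{A-1}{A+1}\le\frac{K-1+2(A-K)_+/(1+A)}{K+1}$$

over the odds $A$ of $X$. ∎

#### 3) Proof of Lemma 3

Both sides are bilinear in the laws of the two odds. We may therefore take the odds to be constants, $1+\alpha$ for $U$ and $1+\beta$ for $R$. Evaluate the profiles at $1+r\kappa$ with $\kappa\ge0$.

Multiplied by $2+\alpha$, the three outcomes of $SU$ have $(P,Q)$-masses

$$(1+r\alpha,\,1),\qquad(1,\,1+r\alpha),\qquad\big((1-r)\alpha,\,(1-r)\alpha\big).$$

The same holds for $SR$ with $\beta$. Hence $(2+\alpha)(2+\beta)H_{SU\otimes SR}(1+r\kappa)=r\phi(r)$, where

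$$\begin{aligned}\phi(r)={}&(\alpha+\beta+r\alpha\beta-\kappa)_++(\alpha-\beta-\kappa-r\kappa\beta)_++(\beta-\alpha-\kappa-r\kappa\alpha)_+\\&+(1-r)\big[\beta(\alpha-\kappa)_++\alpha(\beta-\kappa)_+\big].\end{aligned}$$

In the same normalization, $H_{S(U\otimes R)}$ equals $r\phi(1)$, and $\tau_RH_{SU}$ equals $r\beta(\alpha-\kappa)_+$. Because $\phi$ is convex, it suffices to prove

$$\phi(0)\le\phi(1)+\beta(\alpha-\kappa)_+ .$$

If $\alpha+\beta\le\kappa$, then $\phi(0)=0$. Otherwise, the first term of $\phi$ grows by $\alpha\beta$ between $r=0$ and $r=1$. Since $\alpha\beta-\alpha(\beta-\kappa)_+=\alpha\min(\beta,\kappa)$, it remains to show that the second and third terms together decrease by at most $\alpha\min(\beta,\kappa)$. At most one of these two terms is positive at $r=0$.

- If $\alpha>\beta+\kappa$, the decrease is at most $\kappa\beta\le\alpha\min(\beta,\kappa)$.
- If $\beta>\alpha+\kappa$, the decrease is at most $\kappa\alpha=\alpha\min(\beta,\kappa)$. ∎

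#### 4) Proof of Lemma 4

Apply Lemma 3 with $U=X_t$ and $R=R_t$. Then apply to both sides the positive linear functional in (3), with $W=W_{t-1}$ and $y=J$. It sends the three profiles to $E_t-D_{t-1}$, $E_{t-1}-D_{t-1}$ and $D_t-D_{t-1}$, respectively. ∎

### B. Proof of Theorem 2

#### 1) Key lemmas

Let $A_1,\dots,A_T$ be the independent odds of the rounds. Put $\theta_t=(A_t-1)/(A_t+1)$ and $V=\sum_t\mathbb E\theta_t^2$. A subscript $\mathbf A$ indicates that the odds are frozen at $\mathbf A=(A_1,\dots,A_T)$. Thus $d=\mathbb Ed_{\mathbf A}$ and $D=\mathbb ED_{\mathbf A}$.

We record three facts. First, for $b,c\ge1$,

$$H_U(b)H_R(c)\le H_{U\otimes R}(bc)\le H_U(b)+H_R(c).\tag{5}$$

The lower bound follows from $(x-b)_+(y-c)_+\le(xy-bc)_+$. The upper bound is basic composition.

Second,

$$\tau^2\le V\le\log K+2\log\frac1{1-d}.\tag{6}$$

To see this, let $\rho=\int\sqrt{dP\,dQ}$ be the affinity of $X$. Then $\rho=\prod_t\mathbb E\sqrt{1-\theta_t^2}\le e^{-V/2}$. Also $\sqrt K\rho\ge\int\min(dP,K\,dQ)=1-d$. These give the upper bound. For frozen odds, $\tau_{\mathbf A}^2\le1-\rho_{\mathbf A}^2\le V_{\mathbf A}$, and Jensen's inequality gives the lower bound.

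Third, $D$ does not depend on the order of the rounds. Placing round $i$ last in (4), where $\tau_{R_T}=0$, yields

$$D_{\mathbf A}\le rd_{\mathbf A}+D_{\mathbf A\setminus i}\qquad\text{for every }i.\tag{7}$$

Here $\mathbf A\setminus i$ denotes the odds with round $i$ deleted.

**Lemma 5.** *For every $K\ge1$, $D\le(8V+2)\,rd$.*

**Lemma 6** (Large $K$). *There is an absolute constant $c_1$ such that $K\ge144J^2$ and $d\le1/4$ imply*

$$D\le\Big(1+12\sqrt d+c_1\frac{J^2\log^2K}{K}\Big)rd .$$

**Lemma 7** (Bounded $K$). *For all $K_0>1$ and $\eta>0$ there is $\delta_1>0$ such that $K\le K_0$ and $d\le\delta_1$ imply $D\le(1+\eta)\,rd$.*

#### 2) Complete proof of Theorem 2

(a) If $K\ge144J^4$, the factor in Lemma 6 is bounded by an absolute constant. Otherwise $\log K\le4\epsilon+5$, so $V\le4\epsilon+6$ by (6), and Lemma 5 applies.

(b) Choose $K_0\ge144e^{2\epsilon_0}$ such that $c_1e^{2\epsilon_0}K^{-1}\log^2K\le\eta/2$ for all $K\ge K_0$. Use Lemma 6 for $K\ge K_0$ and Lemma 7 for $K<K_0$. We may take $\delta_0=\min\{1/4,(\eta/24)^2,\delta_1\}$. ∎

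#### 3) Proof of Lemma 5

Scan the rounds from last to first. Close a block as soon as the total variation of its product exceeds $1/2$. By (6), each closed block contributes more than $1/4$ to $V$. There are therefore at most $4V+1$ blocks, and every proper suffix of a block has total variation at most $1/2$.

Number the blocks from left to right, and let $D_{(j)}$ be the value of $D$ for the first $j$ blocks. Applying (4) to those blocks gives

$$D_{(j)}\le rd+D_{(j-1)}+\tfrac12\big(D_{(j)}-D_{(j-1)}\big).$$

Thus $D_{(j)}-D_{(j-1)}\le2rd$. Summing over $j$ proves the lemma. ∎

#### 4) Proof of Lemma 6

Put $k=K-1$. We use two elementary inequalities:

$$J^c-1\ge c\log J\ge\frac{c\,rk}{J}\quad(c>0),\qquad k\ge12J(\sqrt K-1).\tag{8}$$

*Step 1: Frozen odds.* Freeze the odds and sort them so that $A_1\ge A_2\ge\cdots$. Put $a=8V_{\mathbf A}+2$ and $h_i=(A_i-K)_+/(1+A_i)$. We claim that

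$$D_{\mathbf A\setminus1}\le\frac{60a^2J^2}{k}\,rd_{\mathbf A}+r\sum_{i\ge2}h_i.\tag{9}$$

Let $G$ be the product of rounds $2,4,6,\dots$, and let $\widehat G$ be the product of their subsampled versions. The odds of rounds $1,3,5,\dots$ are termwise at least those of $G$. Hence (5) gives $H_G(\sqrt K)^2\le d_{\mathbf A}$. By (8), $J^{1/12}\ge1+r(\sqrt K-1)$. Lemma 5, applied at the threshold $\sqrt K$, therefore gives

$$u:=H_{\widehat G}(J^{1/12})\le ar\sqrt{d_{\mathbf A}}.$$

The odds of rounds $3,5,\dots$ are termwise at most those of $G$, so their subsampled profile at $J^{1/12}$ is also at most $u$.

Under the second distribution $Q$ of the subsampled product, let $Z_i\in\{\tilde A_i,1,1/\tilde A_i\}$ be the likelihood ratio of round $i$. These variables are independent with mean one. With $Y_t=\prod_{i=2}^tZ_i$, we have $D_{\mathbf A\setminus1}=\mathbb E_Q(Y_T-J)_+$.

Let $\nu$ be the first time at which $Y_t>J^{1/3}$. At that time, the running product over either the even or the odd rounds exceeds $J^{1/6}$. Doob's inequality, applied to $(\,\cdot-J^{1/12})_+$ of each running product, and (8) give

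$$Q(\nu\le T)\le\frac{2u}{J^{1/6}-J^{1/12}}\le\frac{24Ju}{rk}.$$

We split $\mathbb E_Q(Y_T-J)_+$ into two parts, following the approach of Hoffmann-Jørgensen [16].

First consider the event that $Z_i\le J^{1/3}$ for all $i\ge2$. On this event, $Y_T>J$ forces $\nu\le T$ and $Y_\nu\le J^{2/3}$. Condition on the past at such a time $\nu$. The expectation of $(Y_T-J)_+$ is then at most $J$ times the subsampled profile of rounds $2,\dots,T$ at $J^{1/3}$. By (5), this is at most $2Ju$. The first part is therefore at most

$$\frac{48J^2u^2}{rk}\le\frac{48a^2J^2}{k}\,rd_{\mathbf A}.$$

On the complementary event, $Z_i=\tilde A_i>J^{1/3}$ for some $i\ge2$. Call a round $i\ge2$ *large* if $\tilde A_i>J^{1/3}$. By (8), a large round satisfies

$$A_i-1>\frac k{3J}\ge4(\sqrt K-1).$$

This has three consequences.

- $Q(Z_i=\tilde A_i)=1/(1+A_i)\le3J/k$.
- $\theta_i^2\ge1/2$, so there are at most $a$ large rounds.
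- If a large round exists, then $H_G(\sqrt K)\ge(A_2-\sqrt K)/(1+A_2)\ge1/2$, so $d_{\mathbf A}\ge1/4$.

For a large round $i$, let $Y'$ be the product of the other factors of $Y_T$. Then

$$(\tilde A_iY'-J)_+\le Y'(\tilde A_i-J)_++J(Y'-1)_+ .$$

We have $\mathbb E_QY'=1$, and Lemma 5 at the threshold $1$ gives $\mathbb E_Q(Y'-1)_+\le ar$. Summing over large rounds bounds the second part by

$$r\sum_{i\ge2}h_i+a\cdot\frac{3J}k\cdot Jar\cdot4d_{\mathbf A}.$$

Adding the two parts proves (9).

*Step 2: Averaging the first term of (9).* Put $v=\log K+2$. By (6), $V_{\mathbf A}>v$ implies $d_{\mathbf A}>1/2$. Hence $\Pr(V_{\mathbf A}>v)\le2d\le1/2$.

In the original order of the rounds, $V_{\mathbf A}$ is a sum of independent terms in $[0,1]$. Restarting the sum each time it passes $v$ shows that $\Pr(V_{\mathbf A}>j(v+1))\le(2d)^j$ for all integers $j\ge1$. It follows that

$$\mathbb E[a^2d_{\mathbf A}]\le(8v+10)^2d+\mathbb E\big[a^2\,\mathbf 1\{V_{\mathbf A}>v+1\}\big]=O(d\log^2K).$$

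*Step 3: Averaging the second term of (9).* For $s>0$, let $N_s$ count the rounds with $h_i>s$. The sum of all $h_i$ except the largest equals $\int_0^\infty(N_s-1)_+\,ds$.

Since $h_i\le d_{\mathbf A}$, we have $\Pr(N_s\ge1)\le d/s$. If $N_s\ge2$, then two odds exceed $K$, so $d_{\mathbf A}\ge(K^2-K)/(1+K)^2\ge1/2$. Thus $\Pr(N_s\ge2)\le2d\le1/2$.

The count $N_s$ is a sum of independent indicators. Restarting it gives $\Pr(N_s\ge j+l)\le\Pr(N_s\ge j)\Pr(N_s\ge l)$. Therefore

$$\mathbb E(N_s-1)_+\le4\Pr(N_s\ge2)\le4\min\{2d,\,d^2/s^2\}.$$

The integral of this bound over $s$ is $8\sqrt2\,d^{3/2}\le12d^{3/2}$. Combining (7), (9) and Steps 2 and 3 proves the lemma. ∎

#### 5) Proof of Lemma 7

We show that $D\le\frac{1+\eta}{1-\eta}\,rd$ for $\eta\in(0,1/4)$ and all sufficiently small $d$, which suffices. If $K\le1+\eta$ and $d\le\eta/2$, then $\tau\le\eta$, and Theorem 1 gives this bound. Assume from now on that $1+\eta<K\le K_0$ and $d\le1/4$.

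*Step 1: Reduction to a bounded number of rounds.* Choose $\gamma\le\eta^2/4$ so small that $n=\lceil\eta^2/(4\gamma)\rceil$ satisfies $\exp(n\sqrt{\gamma/2})\ge2K_0$. Note that $2n\gamma\le\eta^2$. Call round $t$ *light* if $\mathbb E\theta_t^2\le\gamma$.

Suppose that the light rounds contribute more than $\eta^2$ to $V$. They then contain $n$ disjoint groups, each contributing between $\gamma$ and $2\gamma$. The product of one group is a symmetric pair. Write $\Theta=(A-1)/(A+1)$ for its odds $A$. Its affinity satisfies $\mathbb E\sqrt{1-\Theta^2}\le e^{-\gamma/2}$. Hence $\mathbb E\Theta^2\ge\gamma/4$, and so $\Pr(\Theta^2\ge\gamma/8)\ge\gamma/8$.

Under $P$, with probability at least $(\gamma/16)^n$, all $n$ groups have $\Theta^2\ge\gamma/8$ and report a correct bit. Since $\log A\ge2\Theta$, their joint likelihood ratio $L$ is then at least $2K_0$. Thus

$$d\ge\mathbb E_P(1-K/L)_+\ge\tfrac12(\gamma/16)^n .$$

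For smaller $d$, the light rounds therefore contribute at most $\eta^2$ to $V$. By (6), their product has total variation at most $\eta$. Also by (6), the number $h$ of other rounds is at most $(\log K_0+1)/\gamma$.

Place the light rounds last. Summing Lemma 4 over $t>h$ gives $D\le E_h+\eta D$. Here $E_h$ is the value of $D$ for the rounds $X_1,\dots,X_h,R_h$, whose product is still $X$. After padding with trivial rounds, it remains to prove $D\le(1+\eta)rd$ for a fixed number $m\ge2$ of rounds, where $m$ depends only on $\eta$ and $K_0$.

*Step 2: A fixed number of rounds.* Iterating (7) gives $D_{\mathbf A\setminus i}\le mr\,d_{\mathbf A\setminus i}$ for every $i$. One more application of (7) yields

$$D_{\mathbf A}\le rd_{\mathbf A}+mr\zeta,\qquad\zeta=\min_id_{\mathbf A\setminus i}.$$

We bound the tail of $\zeta$ in two ways.

If $\zeta>0$, then $\prod_{j\ne i}A_j>K$ for every $i$. Multiplying these inequalities gives $\prod_jA_j>K^{m/(m-1)}$. The outcome in which all bits are correct then shows that

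$$d_{\mathbf A}\ge c:=2^{-m}\big(1-(1+\eta)^{-1/(m-1)}\big).$$

Hence $\Pr(\zeta>0)\le d/c$.

Next we use the Loomis–Whitney inequality for product measures [17]. It states that if each event $F_i$ depends only on the independent coordinates other than $i$, then

$$\Pr\Big(\bigcap_{i=1}^mF_i\Big)^{m-1}\le\prod_{i=1}^m\Pr(F_i).$$

The events $F_i=\{d_{\mathbf A\setminus i}>s\}$ have probability at most $d/s$. Therefore $\Pr(\zeta>s)\le(d/s)^{m/(m-1)}$.

Use the first bound for $s\le d^{1/m}$ and the second for larger $s$. Integration gives

$$\mathbb E\zeta\le(1/c+m-1)\,d^{1+1/m}.$$

Consequently $D\le\big(1+m(1/c+m-1)d^{1/m}\big)rd$, which is at most $(1+\eta)rd$ for sufficiently small $d$. ∎

### C. Proof of Proposition 1

Fix neighboring datasets and a record $x$ that belongs to the first but not the second. Under either scheme, a batch from the first dataset contains $x$ with probability $r$.

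(a) Let each round publish its batch with probability $\beta$, and publish nothing otherwise. Choose $\beta$ so that $1-(1-\beta)^T=\delta'$. Each round is dominated by the pair whose odds are $\infty$ with probability $\beta$ and $1$ otherwise, so $d=\delta'$.

With fresh batches, $x$ is published with probability $1-(1-r\beta)^T$ on the first dataset and never on the second. This is the smallest valid failure probability at every $\epsilon$, because it also equals $D$. It is strictly concave in $r$, so it exceeds $r\delta'$. As $T\to\infty$, we have $T\beta\to-\log(1-\delta')$, which gives the stated limit.

(b) Take one round that reports, by randomized response with odds $K$, whether the batch contains $x$. The probabilities of the answer "yes" on the two datasets have ratio $1+r(K-1)=e^\epsilon$.

(c) Let the first round publish a coin that shows heads with probability $\delta'$, independently of the data. After heads, every later round publishes its batch. After tails, the later rounds publish nothing. Without sampling, this algorithm is $(0,\delta')$-DP. With fresh batches, it publishes $x$ with probability $\delta'(1-(1-r)^{T-1})$, which tends to $\delta'$. ∎
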